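\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\RR}{\mathbb R}
\newcommand{\mcA}{\mathcal A}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}

\title{On convex piecewise-defined functions\\ with prescribed creases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
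Given a partition of a convex polytope into $N$ convex pieces, we look for a convex function that is polynomial on each piece and has a crease along every interface. Affine components work only for regular subdivisions. How large must the degree be in general? We show that the worst case has order $\sqrt N$ in the plane and equals $N-1$ in every higher dimension. For face-to-face partitions with $W$ interfaces, it has order $\sqrt W$ in every fixed dimension $n\geq 2$. Explicit examples give the lower bounds.
\end{abstract}

\section{Introduction}

Cut the square $[-1,1]^2$ into the rectangles
\begin{equation}
A_1:=[-1,1]\times[-1,0],\qquad A_2:=[-1,0]\times[0,1],\qquad A_3:=[0,1]\times[0,1].
\end{equation}
We would like a convex function that is polynomial on each rectangle and has a crease along each of the three interfaces. Affine components will not do. The components on $A_2$ and $A_3$ agree on the line $x=0$, and both agree with the component on $A_1$ on the line $y=0$, so their difference is divisible by $xy$. Quadratic components do work; take
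\begin{equation}
f(x,y):=x^2+y^2+(1+|x|)\max\{0,y\}.
\end{equation}

By contrast, a rectangle can be cut into six convex polygons for which quadratic components fail, and larger versions of this partition defeat any given degree (see Example~\ref{ex:ladder}).

Bauschke, Lucet and Phan \cite{BLP} start from the components of a piecewise-defined function and deduce its convexity from the fact that their subdifferentials intersect along the interfaces. We start from the pieces and require these intersections to be nondegenerate. Our question is this: \emph{what is the least degree of a convex piecewise polynomial function that has a crease along every interface of a given convex partition?} For $N$ pieces and $W$ interfaces in dimension $n$, we obtain the following bounds on the worst case (see Corollary~\ref{c:worst}).
\begin{center}
\begin{tabular}{lcc}
partitions & lower bound & upper bound\\ \hline
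arbitrary, $n=2$ & $\sqrt{N-2}$ & $60\sqrt N$\\
arbitrary, $n\geq3$ & $N-1$ & $N-1$\\
face-to-face, $n\geq2$ & $\sqrt{W/3}$ & $(4n+5)\sqrt W$
\end{tabular}
\end{center}
The upper bound $N-1$ is elementary. The main work lies in the two square-root upper bounds, which hold even though a single piece may have $N-1$ neighbours. Degree one is the subject of the theory of regular subdivisions (see Remark~\ref{r:regular}), and some of our tools come from spline theory (see Remark~\ref{r:splines}).

Section~\ref{s:jumps} translates the question into sign conditions on the interfaces. Sections~\ref{s:poly} and~\ref{s:seams} prepare the necessary facts on polynomials and on planar partitions. The upper bounds are proved in Section~\ref{s:main}, and Section~\ref{s:lack} contains the examples showing that they are sharp.

\medskip\noindent\textbf{Notation:}
$X$ is a Euclidean space of dimension $n\geq2$. We write $\inte$, $\reli$ and $\aff$ for interior, relative interior and affine hull, $\iota_Q$ for the indicator function of $Q$, and $s_+:=\max\{s,0\}$. A \emph{flat} is a nonempty affine subspace. The letter $C$ denotes positive constants that may depend on the partition and on the functions at hand.

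\section{Convexity and jumps}\label{s:jumps}

Throughout, $\mcA$ is a \emph{convex partition}: a set of $N\geq2$ convex polytopes of dimension $n$, called \emph{pieces}, whose interiors are pairwise disjoint and whose union $A$ is convex. It is \emph{face-to-face} if the intersection of any two pieces is a (possibly empty) face of both.

A \emph{wall} is an $(n-1)$-dimensional intersection of two pieces, and $W$ is the number of walls. A \emph{side} of a piece $Q$ is a facet of $Q$ that is not contained in the boundary of $A$. Every side is a union of walls; in the face-to-face case, sides and walls coincide. The number $m_Q$ of sides of $Q$ satisfies
\begin{equation}\label{e:m}
m_Q\leq N-1\qquad\text{and}\qquad \sum_{Q\in\mcA}m_Q\leq 2W.
\end{equation}
For a side or wall $G$ of $Q$, we set $H_G:=\aff G$. We let $\ell_{Q,G}$ be the affine function with unit gradient that vanishes on $G$ and is positive on $\inte Q$, and we write $\partial_{Q,G}$ for the derivative in the direction $\nabla\ell_{Q,G}$.

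\begin{definition}[splines, jumps and liftings]
A \emph{spline} of degree at most $d$ is a function $g\colon A\to\RR$ that agrees on each piece $Q$ with a polynomial $g_Q$ of degree at most $d$. Its \emph{jump} across the wall $G=Q\cap Q'$ is the polynomial function
\begin{equation}
J_Gg:=\big(\partial_{Q,G}\,g_Q+\partial_{Q',G}\,g_{Q'}\big)\big|_G.
\end{equation}
A \emph{lifting} of $\mcA$ is a convex spline $f$ with $J_Gf\not\equiv0$ for every wall $G$. It is \emph{strict} if $J_Gf>0$ on $\reli G$ for every wall $G$. The \emph{lifting degree} $\ld(\mcA)$ is the least degree of a lifting.
\end{definition}

Splines are continuous, and $\nabla g_Q-\nabla g_{Q'}=(J_Gg)\nabla\ell_{Q,G}$ on $G$. Hence a convex spline is a lifting exactly when the closure of its set of nondifferentiability points in $\inte A$ is the union of the walls.

\begin{remark}[subdifferential intersections]
For a convex spline $f$, the functions $f_Q+\iota_Q$ form a compatible system in the sense of \cite[Definition~4.1]{BLP}. At $x\in\reli G$, where $G=Q\cap Q'$, the intersection that appears in \cite[Theorem~5.1]{BLP} is
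\[
\partial(f_Q+\iota_Q)(x)\cap\partial(f_{Q'}+\iota_{Q'})(x)=[\nabla f_{Q'}(x),\nabla f_Q(x)].
\]
This is a segment of length $J_Gf(x)$.
\end{remark}

The next lemma is well known; compare \cite[Section~5]{BLP}.

\begin{lemma}\label{l:glue}
Let $(g_Q)_{Q\in\mcA}$ be polynomials such that $g_Q=g_{Q'}$ on every wall $Q\cap Q'$.
\begin{enumerate}
\item These polynomials define a spline $g$.
\item If $J_Gg\geq0$ for every wall $G$, then $g+M\|\cdot\|^2$ is convex for all large $M$, and it has the same jumps as $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a segment in $A$ generic if its endpoints are interior to pieces and it passes from one piece to the next only by crossing the relative interior of a wall. Since the sets to be avoided have dimension at most $n-2$, every segment in $A$ is a limit of generic ones.

(i): Let $x\in Q\cap Q'$, and take a ball about $x$ that misses all walls not containing $x$. A generic segment in this ball from $\inte Q$ to $\inte Q'$ crosses only walls that contain $x$. Hence $g_Q(x)=g_{Q'}(x)$.

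(ii): Choose $M$ so that each $g_Q+M\|\cdot\|^2$ is convex on $Q$. Along a generic segment, $g+M\|\cdot\|^2$ is continuous and piecewise convex, and its slope does not decrease at the walls. It is therefore convex on generic segments, and by continuity on all segments.
\end{proof}

The \emph{bubble} $b^Q$ of a piece $Q$ is the spline that equals the product of the functions $\ell_{Q,G}$, over the sides $G$ of $Q$, on $Q$ and vanishes on all other pieces. On a wall of $Q$, its jump is the product of the $m_Q-1$ factors that do not vanish identically there. This jump is positive on the relative interior of the wall.

\begin{proposition}\label{p:bubble}
The partition $\mcA$ has a strict lifting of degree at most $\max\{2,\max_Qm_Q\}$. If $N\geq3$, this number is at most $N-1$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:glue} to $\sum_Qb^Q$ and use \eqref{e:m}.
\end{proof}

To do better, we use only the bubbles of low degree. Set
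\begin{equation}
t:=\big\lceil4\sqrt W\,\big\rceil\leq5\sqrt W,
\end{equation}
and call $Q$ \emph{small} if $m_Q\leq t$ and \emph{large} otherwise. By \eqref{e:m}, the number $L$ of large pieces satisfies
\begin{equation}\label{e:L}
L\leq\tfrac12\sqrt W.
\end{equation}
Let $b$ be the sum of the bubbles of the small pieces.

\begin{lemma}[one wall at a time]\label{l:reduce}
Let $d\geq t$. Suppose that for every wall $F$ between two large pieces there is a spline $g^F$ of degree at most $d$ such that
\begin{equation}\label{e:goal}
J_Fg^F\not\equiv0\qquad\text{and}\qquad J_Gg^F\geq-C\,J_Gb\quad\text{for every wall $G$}.
\end{equation}
Then $\ld(\mcA)\leq d$.
\end{lemma}
\begin{proof}
On a wall between two large pieces we have $J_Gb=0$, so every $J_Gg^F$ is nonnegative there. On every other wall, $J_Gb$ is nonnegative and not identically zero. Thus, for large $M$, all jumps of $\sum_Fg^F+Mb$ are nonnegative and not identically zero. Now use Lemma~\ref{l:glue}(ii).
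\end{proof}

\section{Polynomials with prescribed zeros}\label{s:poly}

\begin{lemma}\label{l:ext}
Let $G$ be a side of a piece $Q$.
\begin{enumerate}
\item The functions $\ell_{Q,G'}$, for the sides $G'\neq G$ of $Q$, have nonzero and pairwise nonproportional restrictions to $H_G$.
\item Let $c$ be the product of some of these functions. Let $u$ be a polynomial on $H_G$ that vanishes wherever $c|_{H_G}$ does. Then there is a polynomial $r$ on $X$ such that $cr=u$ on $H_G$ and $\deg(cr)\leq\deg u+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): These functions are positive on $\reli G$. If two of them were proportional on $H_G$, then $\ell_{Q,G'}=\gamma\ell_{Q,G''}+\delta\ell_{Q,G}$ with $\gamma>0$. This is impossible on $\reli G'$ if $\delta\geq0$, and on $\reli G''$ if $\delta<0$.

(ii): By (i), at most one factor of $c$ is constant on $H_G$, and the others are pairwise coprime there. Each of them divides $u$. Let $r$ be the quotient $u/c$ on $H_G$, composed with the orthogonal projection onto $H_G$.
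\end{proof}

The following is the parameter count of the polynomial method (see \cite{Guth}), combined with the usual minimality argument.

\begin{lemma}\label{l:count}
Let $H$ be a hyperplane, and let $Z_1,\ldots,Z_s$ be flats of dimension $n-2$, none of which is contained in $H$. Then some polynomial of degree at most $n\sqrt s$ vanishes on every $Z_j$ but not identically on $H$.
\end{lemma}
\begin{proof}
Set $D:=\lfloor n\sqrt s\rfloor$. Since $(D+n)(D+n-1)>n^2s$, we have $\binom{D+n}{n}>s\binom{D+n-2}{n-2}$. So some nonzero polynomial of degree at most $D$ vanishes on every $Z_j$. Take one of least degree. If it vanished on $H$, we could divide it by an equation of $H$. The quotient would vanish on $Z_j\smallsetminus H$, which is dense in $Z_j$, contradicting minimality.
\end{proof}

\section{Seams of planar partitions}\label{s:seams}

In this section, $n=2$. If sides of several pieces overlap along a line, then a spline has a single polynomial restriction to all of them. This leads to the following notion.

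\begin{definition}[seams]
On a given line, form the union of the relative interiors of all sides that lie on it. The closures of the connected components of this union are called \emph{seams}. A seam \emph{belongs} to a piece if it contains a side of that piece. Its \emph{weight} $w(S)$ is the sum of $m_Q$ over the small pieces $Q$ to which $S$ belongs. A seam is \emph{large} if it belongs to a large piece, and \emph{heavy} if $w(S)>3t$.
\end{definition}

Every wall lies in a unique seam, which belongs to both of its pieces. No seam meets the interior of a piece. Every relative interior point of a seam is a relative interior point of a side in that seam, and near such a point the corresponding piece fills a half-disc. Consequently, \emph{distinct seams have disjoint relative interiors}.

We will use the consequence of Euler's formula that a simple bipartite planar graph with $v\geq3$ vertices has at most $2v-4$ edges.

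\begin{lemma}\label{l:four}
At most four lines contain a side of each of two given pieces $Q\neq Q'$.
\end{lemma}
\begin{proof}
Suppose such a line separates $Q$ from $Q'$. Then its translate through the origin contains an edge of the polygon $Q-Q'$, and different lines give different edges. Since no three edge lines of a convex polygon are concurrent, there are at most two such lines.

For the nonseparating lines, choose coordinates with $Q\subseteq\{y\geq0\}$ and $Q'\subseteq\{y\leq0\}$. These lines are not horizontal. Suppose two of them, $x=\alpha_1(y)$ and $x=\alpha_2(y)$, have both pieces on their left. Then $\alpha_1-\alpha_2$ is nonpositive at some $y>0$ and at some $y<0$, and so is $\alpha_2-\alpha_1$. As these functions are affine, $\alpha_1=\alpha_2$. The same argument applies on the right.
\end{proof}

\begin{lemma}\label{l:heavy}
There are at most $\sqrt W$ heavy seams.
\end{lemma}
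\begin{proof}
The incidence graph of pieces and seams is simple, bipartite and planar, because the interiors of the pieces and the relative interiors of the seams are pairwise disjoint. For $j\geq1$, let $r_j$ be the number of pieces with at least $j$ sides, and let $k_j(S)$ be the number of these pieces to which $S$ belongs. Euler's bound, applied to these pieces and the seams with $k_j(S)\geq3$, gives $\sum_S(k_j(S)-2)_+\leq2r_j$. Moreover,
\[
w(S)\leq\sum_{j=1}^tk_j(S)\leq2t+\sum_{j=1}^t(k_j(S)-2)_+.
\]
Summing over the heavy seams shows that their number is at most $\frac2t\sum_jr_j=\frac2t\sum_Qm_Q\leq 4W/t\leq\sqrt W$.
\end{proof}

Now fix coordinates, and let $H$ be the line $y=0$. For each large seam $S$ that meets $H$ in exactly one point, choose a large piece $B_S$ to which it belongs. Choose also a point $a_S\notin H$ in the relative interior of the side of $B_S$ in $S$. Call $S$ \emph{upper} or \emph{lower} according as $a_S$ lies above or below $H$.

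\begin{lemma}\label{l:crowd}
At most $8L$ points of $H$ lie on two upper seams or on two lower seams.
\end{lemma}
\begin{proof}
By symmetry, it suffices to show that the number $s$ of points lying on two upper seams is at most $4L$. Assume $s\geq1$.

Assign to an upper seam $S$ the class $(B_S,\text{left})$ or $(B_S,\text{right})$, according as $a_S$ is the left or the right endpoint of a horizontal chord of $B_S$. Two different seams $S,S'$ of the same class lie on lines that cross at a height between those of $a_S$ and $a_{S'}$, hence above $H$. So the upper seams through one point of $H$ have different classes.

For each large piece $B$, place a vertex for each of its nonempty classes in $(\inte B)\cap\{y>0\}$. Join each vertex inside this set to the points $a_S$ of its class. This can be done without crossings, since the two classes occupy disjoint arcs of the boundary of $B$. Continue each path along $S$ to $H$, and keep only the paths that end at one of our $s$ points. These paths meet only at their endpoints, because distinct seams have disjoint relative interiors. Finally, join the $s$ points to one further vertex below $H$.

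We obtain a simple bipartite planar graph with at most $2L+1+s$ vertices and at least $3s$ edges. Hence $3s\leq2(2L+1+s)-4$, and $s\leq4L$.
\end{proof}

\section{Main results}\label{s:main}

Both proofs follow the same plan. Given a wall $F$ between large pieces $P$ and $P'$, we put $\ell_{P,F}\,q^2$ on $P$ and zero on all other large pieces, and we let the small pieces interpolate. The polynomial $q$ vanishes where this interpolation would be inconsistent. Since the jump across $F$ is $q^2$, however, $q$ may not vanish identically on $H_F$. The inconsistencies that lie in $H_F$ therefore need a separate treatment.

\begin{theorem}[main result I]\label{t:plane}
Every convex partition in the plane satisfies
\[
\ld(\mcA)\leq34\sqrt W\leq60\sqrt N.
\]
\end{theorem}
\begin{proof}
The adjacency graph of the pieces is simple and planar, so $W\leq3N$. This gives the second inequality.

For the first, let $F=P\cap P'$ be a wall between large pieces. We construct a spline $g=g^F$ as in Lemma~\ref{l:reduce}. Choose orthonormal coordinates with $\ell_{P,F}=y$, and set $H:=H_F$. Define upper and lower seams as in Section~\ref{s:seams}, taking $B_S=P$ whenever $S$ belongs to $P$. A seam of $P$ that meets $H$ in exactly one point is then upper.

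The \emph{nodes} of a seam $S$ are the points where the line $\aff S$ meets the line of another side of a small piece to which $S$ belongs. A node need not lie in $S$. The seam $S$ has at most $w(S)$ nodes. By Lemma~\ref{l:four} and \eqref{e:m}, the seams of $P$ have at most $8W$ nodes in total.

\smallskip\emph{Step 1: the polynomial $q$.}
We choose $q$, not identically zero on $H$, so that it vanishes
\begin{itemize}
\item[(a)] at all nodes of seams of $P$ that are not on $H$;
\item[(b)] on every line other than $H$ that contains a side of $P$ and a side of another large piece;
\item[(c)] at the endpoints of the large or heavy seams contained in $H$, and at the points where the other heavy seams meet $H$;
\item[(d)] at the endpoints of the (possibly degenerate) segments $B\cap H$, for all large pieces $B$;
\item[(e)] at the points of $H$ that lie on two upper seams or on two lower seams.
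\end{itemize}
For (a) we use Lemma~\ref{l:count}. We multiply the result by the equations of the lines in (b) and of the vertical lines through the points in (c)--(e). By Lemmas~\ref{l:four}--\ref{l:crowd} and \eqref{e:L},
\begin{equation}
\deg q\leq2\sqrt{8W}+4L+\big(2L+2\sqrt W\big)+2L+8L\leq16\sqrt W.
\end{equation}

\emph{Step 2: prescribed gradients.}
Call $z\in H$ \emph{live} if $q(z)\neq0$ and $z$ lies on a seam $S_z$ of $P$ that is not contained in $H$. By (e), $S_z$ is the only upper seam through a live point $z$, and there is at most one lower seam through $z$.

If there is no lower seam through $z$, set $\psi_z:=y$. If there is one, then by (b) it is not collinear with $S_z$. In that case, let $\psi_z$ be the affine function that equals $y$ on $S_z$ and vanishes on the lower seam.

We record two properties of a live point $z$.
\begin{itemize}
\item[(A)] If $z$ is a relative interior point of a side contained in $H$, then the piece with this side lies below $H$, and $\psi_z=y$.
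\item[(B)] If $S$ is a large or heavy seam through $z$, then $\psi_z=y$ on $S$ if $S$ belongs to $P$, and $\psi_z=0$ on $S$ otherwise.
\end{itemize}
For (A), the piece fills a half-disc at $z$, and $S_z$ leaves $z$ upwards. So this is the lower half-disc, and no seam leaves $z$ downwards. For (B), suppose first that $S\subseteq H$. Then $z\in\reli S$ by (c), so (A) gives $\psi_z=y=0$ on $S$. If $S\not\subseteq H$, then $S$ is not heavy by (c). It is thus either $S_z$ or the lower seam through $z$, and (B) holds by definition.

Set $v_z:=q(z)^2\nabla\psi_z$ if $z$ is live, and $v_z:=0$ at all other points of the plane.

\smallskip\emph{Step 3: the spline.}
For each seam $S$ we define a polynomial $u_S$ on $\aff S$.
\begin{itemize}
\item If $S$ belongs to $P$, then $u_S:=yq^2$.
\item If $S$ is any other large or heavy seam, then $u_S:=0$.
\item Otherwise, $u_S$ is a Hermite interpolant of degree at most $2w(S)\leq6t$. At each node $z$ it has value $0$ and derivative $\langle v_z,e_S\rangle$, where $e_S$ is a unit direction of $S$.
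\end{itemize}
In all cases,
\begin{equation}\label{e:nodes}
\text{$u_S$ vanishes at the nodes of $S$, and $u_S'(z)=\langle v_z,e_S\rangle$ at each node $z\in S$.}
\end{equation}
In the second case this follows from (B). In the first case it follows from (a) for nodes off $H$. At a node $z\in H$ we have $u_S(z)=0$ and $u_S'(z)=q(z)^2\langle\nabla y,e_S\rangle$. If $z\in S$ is live, we use (B). If $z\in S$ is not live, then $q(z)=0$ or $S\subseteq H$, so $u_S'(z)=0$.

Set $g_P:=yq^2$, and $g_B:=0$ for the other large pieces $B$. Let $Q$ be small. For each seam $S$ of $Q$, Lemma~\ref{l:ext}(ii) and \eqref{e:nodes} give a polynomial that equals $u_S$ on $\aff S$ and vanishes on the other sides of $Q$. Let $g_Q$ be the sum of these polynomials.

By (b), $u_S=0$ on a seam that belongs to $P$ and to another large piece. Hence the polynomial of every piece equals $u_S$ on each of its sides, where $S$ is the seam containing that side. So $g$ is a spline, and its degree is at most
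\[
\max\big\{32\sqrt W+1,\,6t\big\}+1\leq34\sqrt W.
\]
Furthermore, \eqref{e:nodes} shows that
\begin{equation}\label{e:corner}
\nabla g_Q(z)=v_z\quad\text{whenever two sides of a small piece $Q$ meet at $z$.}
\end{equation}

\emph{Step 4: the jumps.}
Let $G$ be a wall between two large pieces. Then $J_Gg=q^2$ if $G$ is a wall of $P$ contained in $H$, and $J_Gg=0$ otherwise, by (b). In particular, $J_Fg=q^2\not\equiv0$.

Now let $G$ be a wall of a small piece. The function $J_Gb$ can vanish only at an endpoint $z$ of $G$, and only if each small piece at $G$ has two sides that meet at $z$. In that case $J_Gb$ is bounded below near $z$ by a positive multiple of the distance to $z$. Since $J_Gg$ is Lipschitz, \eqref{e:goal} will follow once we show that $J_Gg(z)\geq0$ at every such $z$.

If both pieces at $G$ are small, then $J_Gg(z)=0$ by \eqref{e:corner}. So let one of them be a large piece $B$. The small one has gradient $v_z$ at $z$.

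\emph{Case 1: $z\notin H$ or $q(z)=0$.} Then $v_z=0$. Also $\nabla g_B(z)=0$; when $B=P$, this holds because $q(z)=0$, by (a) if $z\notin H$. Hence $J_Gg(z)=0$.

\emph{Case 2: $z\in H$ and $q(z)\neq0$.} By (d), the boundary point $z$ of $B$ is not an endpoint of $B\cap H$. So it is a relative interior point of a side of $B$ in $H$, and $G\subseteq H$. If $z$ is live, then (A) shows that $B$ lies below $H$ and that $v_z=q(z)^2\nabla y$. Thus $J_Gg(z)=q(z)^2$. If $z$ is not live, then $v_z=0$, and $J_Gg(z)$ equals $q(z)^2$ if $B=P$ and $0$ otherwise.

This proves \eqref{e:goal}, and Lemma~\ref{l:reduce} finishes the proof.
\end{proof}

In higher dimensions, Theorem~\ref{t:plane} fails for general partitions (see Example~\ref{ex:prism}). The bound in terms of $W$ survives when the pieces meet face to face.

\begin{theorem}[main result II]\label{t:f2f}
Every face-to-face convex partition in dimension $n\geq2$ satisfies
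\[
\ld(\mcA)\leq(4n+5)\sqrt W.
\]
\end{theorem}
\begin{proof}
Let $F=P\cap P'$ be a wall between large pieces, and set $\ell:=\ell_{P,F}$ and $H:=H_F$. Again we construct $g=g^F$ as in Lemma~\ref{l:reduce}.

\smallskip\emph{Step 1: active walls.}
Call a wall $G$ \emph{active} if $\ell>0$ on $\reli G$ and, in addition, $G$ is a wall of $P$ or contains a facet of $F$. All walls of $P$ except $F$ are active, and no wall of $P'$ is. An active wall $G$ is of one of two types.
\begin{itemize}
\item Type I: $G$ contains a facet $R$ of $F$. Then $H_G\cap H=\aff R$.
\item Type II: $G$ contains no facet of $F$. Then $G$ is a wall of $P$, and $G\cap H=G\cap F$ is empty or has dimension at most $n-3$.
\end{itemize}
A piece $Q\neq P,P'$ has at most two active walls. Indeed, if $Q$ contains a facet $R$ of $F$, then $Q\cap F=R$. Every active wall of $Q$ is then one of the two facets of $Q$ through $R$. If $Q$ contains no facet of $F$, then only $Q\cap P$ can be active.

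Let $G$ be an active wall of a small piece $Q$. Call a wall $G'\neq G$ of $Q$ the \emph{partner} of $G$ if $\ell_{Q,G'}$ is proportional to $\ell$ on $H_G$. By Lemma~\ref{l:ext}(i), there is at most one partner. If there is one, let $\lambda_{Q,G}$ be the positive multiple of $\ell_{Q,G'}$ that equals $\ell$ on $H_G$. If there is none, set $\lambda_{Q,G}:=\ell$. Let $c_{Q,G}$ be the product of the functions $\ell_{Q,G''}$ over the walls $G''$ of $Q$ other than $G$ and its partner. In both cases,
\begin{equation}\label{e:dom}
0\leq\ell\,c_{Q,G}\leq C\,J_Gb^Q\leq C\,J_Gb\quad\text{on $G$.}
\end{equation}

\emph{Step 2: the spline.}
We choose $q$, not identically zero on $H$, so that it vanishes
\begin{itemize}
\item[(a)] on $H_G\cap\{c_{Q,G}=0\}$, for every active wall $G$ of a small piece $Q$;
\item[(b)] on $G\cap H$, for every type II wall $G$ of a small piece;
\item[(c)] on $H_G$, for every active wall $G$ of a large piece other than $P$.
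\end{itemize}
Each set in (a) is a union of at most $m_Q-1$ flats of dimension $n-2$. None of them lies in $H$, because the partner was left out. Each set in (b) lies in one flat of dimension $n-2$ that is not contained in $H$. So a small piece $Q$ contributes at most $2m_Q$ flats, and there are at most $4W$ in all. We apply Lemma~\ref{l:count} to them and multiply by the at most $2L$ equations needed for (c). This gives $\deg q\leq(2n+1)\sqrt W$.

By (a) and Lemma~\ref{l:ext}(ii), there are polynomials $q_{Q,G}=c_{Q,G}\,r_{Q,G}$ of degree at most $\deg q+1$ that equal $q$ on $H_G$. Define
\begin{equation}\label{e:def}
g_Q:=\begin{cases}
\ell q^2,&\text{if $Q=P$;}\\
0,&\text{if $Q\neq P$ is large;}\\
\sum_G\lambda_{Q,G}\,q_{Q,G}^2,&\text{if $Q$ is small,}
\end{cases}
\end{equation}
where the sum runs over the active walls of $Q$.

The summand $\lambda_{Q,G}q_{Q,G}^2$ equals $\ell q^2$ on $G$. On every other wall of $Q$ it vanishes and has nonnegative inward normal derivative. Indeed, this derivative is a positive multiple of $q_{Q,G}^2$ on the partner of $G$, and it is zero on the remaining walls.

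Together with (c), this shows that every $g_Q$ equals $\ell q^2$ on the active walls of $Q$ and vanishes on its other walls. So $g$ is a spline, of degree at most $2\deg q+3\leq(4n+5)\sqrt W$.

\smallskip\emph{Step 3: the jumps.}
We have $J_Fg=q^2\not\equiv0$. By the observation after \eqref{e:def}, $J_Gg\geq0$ on all other inactive walls. The same holds on an active wall $G$ of a large piece other than $P$. There $q=0$, so the terms $\ell q^2$ and $\lambda_{Q,G}q_{Q,G}^2$ have zero gradient on $G$.

It remains to treat an active wall $G$ each of whose two pieces is small or equal to $P$. For functions on $G$, write $u\approx u'$ if $|u-u'|\leq C\,J_Gb$. At least one piece $Q$ at $G$ is small, and $c_{Q,G}$ divides $q$ on $H_G$. So \eqref{e:dom} gives $\ell q\approx0$.

We claim that each piece $Q$ at $G$ satisfies
\begin{equation}\label{e:claim}
\partial g_Q\geq(\partial\ell)\,q^2-C\,J_Gb\quad\text{on $G$,}\qquad\text{where }\partial:=\partial_{Q,G}.
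\end{equation}
The two inward normals at $G$ are opposite, so adding the two instances of \eqref{e:claim} yields \eqref{e:goal}.

For $Q=P$, we have $\partial g_P=(\partial\ell)q^2+2\ell q\,\partial q\approx(\partial\ell)q^2$. Now let $Q$ be small. In the same way,
\begin{equation}\label{e:first}
\partial\big(\lambda_{Q,G}\,q_{Q,G}^2\big)\approx(\partial\lambda_{Q,G})\,q^2.
\end{equation}

Suppose $G$ has type II. Then it is the only active wall of $Q$. If $G\cap H\neq\varnothing$, the distance from a point of the polytope $G$ to its face $G\cap H$ is at most $C\ell$, so $|q|\leq C\ell$ on $G$ by (b). This bound is trivial if $G\cap H=\varnothing$. Hence $q^2\approx0$, and \eqref{e:claim} follows from \eqref{e:first}.

Suppose $G$ has type I. Let $R\subseteq G$ be a facet of $F$, and let $G'$ be the other facet of $Q$ through $R$. Then $G'$ is the partner of $G$ if it is a wall, and $G$ has no partner otherwise.

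\emph{Case 1: $G'$ is not a wall.} Then $g_Q=\ell q_{Q,G}^2$, and \eqref{e:claim} follows from \eqref{e:first}.

\emph{Case 2: $G'$ is an inactive wall.} Then $g_Q$ has just one summand. The function $\ell$ vanishes on the facet $R$ of $G'$ and is not positive throughout $\reli G'$. Hence $\ell\leq0=\lambda_{Q,G}$ on $G'$. Since $\lambda_{Q,G}-\ell$ vanishes on $H_G$, it is a nonnegative multiple of $\ell_{Q,G}$. So $\partial\lambda_{Q,G}\geq\partial\ell$, and \eqref{e:claim} follows from \eqref{e:first}.

\emph{Case 3: $G'$ is active.} Then $G$ and $G'$ are partners of each other, and $c_{Q,G}=c_{Q,G'}=:c$. Also $\lambda_{Q,G}+\lambda_{Q,G'}=\ell$, because these affine functions agree on $H_G\cup H_{G'}$.

Both $cr_{Q,G}$ and $cr_{Q,G'}$ equal $q$ on $\aff R$, and $c>0$ on $\reli R$. Hence $r_{Q,G'}-r_{Q,G}$ vanishes on $\aff R=H_G\cap H$, and so it is divisible by $\ell$ on $H_G$. By \eqref{e:dom}, $q_{Q,G'}^2\approx q^2$. As $\lambda_{Q,G'}$ vanishes on $G$, we conclude that
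\[
\partial g_Q\approx(\partial\lambda_{Q,G})\,q^2+(\partial\lambda_{Q,G'})\,q_{Q,G'}^2\approx(\partial\ell)\,q^2.
\]
This proves \eqref{e:claim}, and Lemma~\ref{l:reduce} applies.
\end{proof}

\begin{corollary}[the worst case]\label{c:worst}
Let $N\geq4$, and let $W\geq6$ be a multiple of $3$.
\begin{enumerate}
\item The largest lifting degree of a planar convex partition with $N$ pieces lies between $\sqrt{N-2}$ and $60\sqrt N$.
\item For $n\geq3$, the largest lifting degree of a convex partition with $N$ pieces is $N-1$.
\item For $n\geq2$, the largest lifting degree of a face-to-face convex partition with $W$ walls lies between $\sqrt{W/3}$ and $(4n+5)\sqrt W$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{t:plane}, Proposition~\ref{p:bubble} and Theorem~\ref{t:f2f}. The lower bounds come from Examples~\ref{ex:ladder} and~\ref{ex:prism} below.
\end{proof}

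\begin{remark}[regular subdivisions]\label{r:regular}
The partitions of lifting degree one are the regular subdivisions; see \cite{Aur,DRS}. A nonregular partition is usually dealt with by refining it, as in \cite{AI} and, for applications in control, in \cite{NGOR}. Another approach is to lift it in several stages \cite{JR}. Theorems~\ref{t:plane} and~\ref{t:f2f} keep the partition and use a single function. We know of no earlier bound for general partitions beyond the one that bubbles give.
\end{remark}

\begin{remark}[spline theory]\label{r:splines}
Bubbles are standard. The role of the points where extended sides meet is known from the work of McDonald and Schenck \cite{MS} and DiPasquale \cite{DP1,DP2}. Those papers concern dimensions and generators of spline spaces, and they impose no sign conditions. Piecewise quadratic functions with positive jumps were used by Wachsmuth \cite{Wachs}, under an assumption on the simplicial mesh, to approximate convex functions by convex finite element functions. For triangulations, Proposition~\ref{p:bubble} already gives degree $n+1$. Our theorems are of interest when some pieces have many sides.
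\end{remark}

\begin{remark}[what is not settled]
We have not determined the best constants in Corollary~\ref{c:worst}(i) and (iii). Also, a face-to-face partition in dimension $n\geq3$ can have on the order of $N^2$ walls. For this class, our results place the worst case as a function of $N$ only between $\sqrt{N-2}$ and $N-1$.
\end{remark}

\section{Detecting the lack of liftings}\label{s:lack}

Our first example consists of two large pieces joined by a ladder of small ones. A mirror-symmetric ladder was used by DiPasquale \cite[Example~5.9]{DP2} to produce generators of high degree. Here the two large pieces share a wall, and we break the symmetry in order to control where the extended sides meet.

\begin{example}[the ladder]\label{ex:ladder}
Let $n\geq2$ and $m\geq2$. There are face-to-face convex partitions $\mcA_1$ and $\mcA_2$ with $N=m+2$ pieces and $W=3m$ walls such that
\begin{enumerate}
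\item $\ld(\mcA_1)\geq\sqrt m$;
\item every strict lifting of $\mcA_2$ has degree at least $m$.
\end{enumerate}
\end{example}
\begin{proof}
It suffices to treat $n=2$. For larger $n$, multiply all pieces by a cube and apply the argument to each planar slice.

Given $s_1,\ldots,s_m\in\left]-1,1\right[$, set
\[
\alpha_\pm(x):=\sum_{j=1}^m(\pm1+s_j)(x-j)_+.
\]
Then $\alpha_+$ is convex, $\alpha_-$ is concave, and $\alpha_-\leq\alpha_+$. For large $K$, partition $[0,m+1]\times[-K,K]$ into
\[
P_+:=\{y\geq\alpha_+(x)\},\qquad P_-:=\{y\leq\alpha_-(x)\},
\]
and
\[
Q_k:=\{k\leq x\leq k+1,\ \alpha_-(x)\leq y\leq\alpha_+(x)\}\qquad(1\leq k\leq m).
\]
This partition is face-to-face and has $3m$ walls. One of them is $F:=P_+\cap P_-=[0,1]\times\{0\}$.

The lines through the top and bottom sides of $Q_k$ meet at the point $(\xi_k,\eta_k)$, where
\[
\xi_k=\frac{k+1}2\qquad\text{and}\qquad\eta_k=\sum_{j=1}^ks_j(\xi_k-j).
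\]
For $k\geq2$, the coefficient of $s_k$ in $\eta_k$ is nonzero. Hence, given positive numbers $y_2,\ldots,y_m$ and a sufficiently small $\varepsilon>0$, we can choose the $s_j$ so that $\eta_k=\varepsilon y_k$ for $2\leq k\leq m$.

Let $g$ be a spline of degree at most $d$. Then $g_{P_+}-g_{P_-}=y\,r(x,y)$ with $\deg r\leq d-1$, and $J_Fg=r(\cdot,0)$. Both $g_{P_+}$ and $g_{P_-}$ agree with $g_{Q_k}$ at $(\xi_k,\eta_k)$. Therefore
\begin{equation}\label{e:zeros}
r(\xi_k,\varepsilon y_k)=0\qquad(2\leq k\leq m).
\end{equation}

(i): Let $d$ be the largest integer with $d(d+1)/2\leq m-1$, and take $y_k:=\xi_k^d$. The substitution $y=\varepsilon x^d$ sends the $d(d+1)/2$ monomials of degree at most $d-1$ to distinct powers of $x$. By \eqref{e:zeros}, the polynomial $r(x,\varepsilon x^d)$ has at least $d(d+1)/2$ positive zeros. Descartes' rule of signs forces $r=0$. So $\ld(\mcA_1)\geq d+1$, and $(d+1)^2\geq(d+1)(d+2)/2\geq m$.

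(ii): Take $y_k:=\xi_k-\frac12$. By \eqref{e:zeros}, $r$ has $m-1$ zeros on the line $y=\varepsilon(x-\frac12)$. If $d<m$, then $r$ vanishes on this line. Hence $J_Fg$ vanishes at the midpoint of $F$.
\end{proof}

For $m=4$, the proof of (i) gives six convex polygons, two adjacent ones of which receive the same polynomial from every continuous piecewise quadratic function. This is the example announced in the introduction.

Part (ii) shows that the square-root bounds cannot be extended to strict liftings. A crease at almost every point of every wall of a planar partition costs degree $O(\sqrt N)$. A crease at every relative interior point can cost degree $N-2$, which is within one of the bound in Proposition~\ref{p:bubble}.

\begin{example}[the face-to-face assumption is needed]\label{ex:prism}
Let $n\geq3$ and $N\geq3$. There is a convex partition with $N$ pieces and $3(N-2)$ walls whose lifting degree is $N-1$.
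\end{example}
\begin{proof}
As before, we may assume that $n=3$. Set $m:=N-2$ and $\alpha(x):=\sum_{j=1}^m(x-j)_+$. For large $K$, partition $[1,m+1]\times[-1,K]$ into
\[
P:=\{y\geq\alpha(x)\}\qquad\text{and}\qquad Q_j:=\{j\leq x\leq j+1,\ y\leq\alpha(x)\}\quad(1\leq j\leq m).
\]
Take as pieces $P_+:=P\times[0,1]$, $P_-:=P\times[-1,0]$, and the prisms $Q_j\times[-1,1]$. There are $3m$ walls.

Let $g$ be a spline. Both $g_{P_+}$ and $g_{P_-}$ agree with the polynomial of $Q_j\times[-1,1]$ on the plane through $(P\cap Q_j)\times[-1,1]$. They also agree with each other on the plane $\RR^2\times\{0\}$. Thus $g_{P_+}-g_{P_-}$ vanishes on $m+1=N-1$ distinct planes. For a lifting this difference is nonzero, so its degree is at least $N-1$. The reverse inequality is Proposition~\ref{p:bubble}.
\end{proof}

\end{document}
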